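# Negative Borders and the Limits of Approximating Representations for Numerical Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The support of a smooth function of $r$ numerical attributes can be estimated from a finite collection of frequent polynomial itemsets by a Taylor sum. The known error bound has one term for each itemset of the extended border. The paper shows that the negative border, which can be much smaller, is sufficient, and that none of its itemsets can be omitted. The price is a factor depending only on $r$, and not on the data, the minimum support or the degrees. This factor is $1$ for two attributes, at most $25$ for three and at most $2^{3r^3}$ in general, and it must grow exponentially with $r$. Matching lower bounds are given for finite collections mined without a degree limit from tables of unrestricted size. For every such collection and every smooth function, no estimator using the frequent itemsets has worst case error below half that of the Taylor sum. Up to a factor depending on $r$, the negative border thus determines the best attainable error under bounds on the derivatives it indexes.

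## 1 Introduction and notation

Frequent itemsets can serve as a condensed representation from which other queries are answered approximately [11]. For binary data, the worst case error of truncated inclusion-exclusion on disjunctions was found in [14]. Polynomial itemsets for numerical data were introduced in [9]. Jaroszewicz and Korzeń [10] used them to estimate supports of smooth functions, and bounded the error by a sum over the so called extended border. This set depends on the order of attributes, and their algorithm gives up the subset pruning of Apriori [1] in order to count it.

This work determines how far that bound can be improved. We show that the extended border can be reduced to the negative border [12], and no further, at the cost of a constant $C_r$ depending only on the number of attributes. The reduction is false for arbitrary downward closed collections, which is the setting of [10]. It rests on a convexity property of collections that come from data.

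We then consider arbitrary estimators, including those based on the Chebyshev and Fourier expansions suggested in [10]. For finite collections mined without a degree limit from tables of unrestricted size, none of them beats the Taylor sum by more than a factor of two in the worst case. None of them avoids the exponential growth of $C_r$ either.

The closest earlier results come from analysis. Dupont and Scott [5] bound the error of averaged Taylor polynomials by a prescribed set of derivatives. De Leeuw and Mirkil [4] showed that such control of one derivative by others can fail in the supremum norm, and Boman [3] characterized when it holds. These results concern a fixed set of derivatives, and their constants depend on that set. The main point here is a single constant for all frequent collections, of any size and degree. We know of no earlier bound of this kind.

Let $I=\{X_1,\dots,X_r\}$ be the attributes on which the function of interest depends. A dataset $D$ is a finite multiset of points of $[-1,1]^r$, and
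$$\operatorname{supp}_D(f)=\sum_{t\in D}f(t).$$
We allow positive rational multiplicities. Multiplying them and the minimum support $\varepsilon>0$ by a common denominator gives an ordinary table with the same frequent itemsets and the same ratio of error to $\varepsilon$.

We use multi-index notation, with $\mathbb N=\{0,1,\dots\}$, unit vectors $e_i$ and $\mathbf 1=(1,\dots,1)$. Vectors are compared coordinatewise, and $x\circ s$ is their coordinatewise product. The polynomial itemset $I^\alpha=X_1^{\alpha_1}\cdots X_r^{\alpha_r}$ is identified with $\alpha\in\mathbb N^r$. It is *frequent* if its absolute support $\operatorname{supp}_D(|I^\alpha|)$ is at least $\varepsilon$.

Collections $\mathcal F\subset\mathbb N^r$ are always finite and nonempty. A function is called *smooth* if it has continuous derivatives on $[-1,1]^r$ up to order one more than the largest degree in $\mathcal F$. We write
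$$T_{\mathcal F}f(x)=\sum_{\beta\in\mathcal F}\frac{\partial^\beta f(0)}{\beta!}x^\beta,\qquad M_\alpha=M_\alpha(f)=\max_{[-1,1]^r}|\partial^\alpha f|.$$
The estimate used in [10] is $\operatorname{supp}_D(T_{\mathcal F}f)$, which is computed from the supports of the itemsets in $\mathcal F$.

## 2 Frequent collections and their borders

**Definition 2.1.** A collection $\mathcal F$ is a *frequent collection* if it consists of all frequent itemsets for some $D$ and $\varepsilon$. It is a *capped frequent collection* if it consists of all frequent itemsets of degree at most some $k$. The *negative border* $\mathcal B^-$ of a downward closed collection is the set of minimal elements of $\mathbb N^r\setminus\mathcal F$. □

The cap $k$ is the parameter $\max_k$ of [10]. Every frequent collection is also a capped one, with $k$ large.

The extended border $\mathcal B^{\rm ext}$ consists of the itemsets outside $\mathcal F$ which fall into $\mathcal F$ when the exponent of their last attribute is lowered by one. It contains $\mathcal B^-$. Lemma B.1 of [10] states that for every downward closed $\mathcal F$,
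$$|f(x)-T_{\mathcal F}f(x)|\le\sum_{\alpha\in\mathcal B^{\rm ext}}\frac{M^\alpha}{\alpha!}|x^\alpha|. \tag{2.1}$$
Here $M^\alpha$ is defined like $M_\alpha$, except that all attributes preceding the last attribute of $\alpha$ are set to $0$.

Call $U\subseteq\mathbb N^r$ *convex* if it contains every $\eta\in\mathbb N^r$ that is greater than or equal to a convex combination of elements of $U$. In algebra these are the exponent sets of integrally closed monomial ideals [8].

**Lemma 2.2.** *Suppose the complement of $\mathcal F$ is convex. For every $\theta>0$ there is a finitely supported signed measure $\nu=\nu^+-\nu^-$ on $[0,1]^r$, with rational weights, such that*
$$\int s^\beta d\nu=1\quad(\beta\in\mathcal F),\qquad \int s^\alpha d|\nu|\le\theta\quad(\alpha\in\mathcal B^-).$$

*Proof.* Fix $\beta\in\mathcal F$. The monomials of $\mathcal F$ are linearly independent on a fine rational grid. So some rational signed measure on the grid has moment $1$ at $\beta$ and $0$ at the other elements of $\mathcal F$.

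By convexity, $\beta$ lies outside the closed convex set $\operatorname{conv}(\mathcal B^-)+\mathbb R_+^r$. Hence there is $v\in\mathbb N^r$ with $\langle v,\beta\rangle<\langle v,\alpha\rangle$ for all $\alpha\in\mathcal B^-$. For a rational $h\in(0,1)$, move each atom $s$ to $(h^{v_1}s_1,\dots,h^{v_r}s_r)$ and multiply its weight by $h^{-\langle v,\beta\rangle}$. The moments on $\mathcal F$ do not change, while the absolute moments on $\mathcal B^-$ are multiplied by at most $h$. Take $h$ small and add the measures obtained for all $\beta$. ∎

**Theorem 2.3.** *The infrequent itemsets of any dataset form a convex set. Conversely, every collection with convex complement is a frequent collection.*

*Proof.* Let $\eta\ge\sum_l\lambda_l\alpha^l$, a convex combination of infrequent itemsets. For $t\in[-1,1]^r$,
$$|t^\eta|\le\prod_l|t^{\alpha^l}|^{\lambda_l}\le\sum_l\lambda_l|t^{\alpha^l}|.$$
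Summing over $D$ shows that $\eta$ is infrequent. For the converse take $D=\nu^+$ from Lemma 2.2, with $\theta=1/2$ and $\varepsilon=1$. ∎

## 3 Bounding the error through the negative border

We now present the main theorem.

**Theorem 3.1.** *For every $r$ there is a constant $C_r$ such that, for every capped frequent collection $\mathcal F\subset\mathbb N^r$, every smooth $f$ and every $x\in[-1,1]^r$,*
$$|f(x)-T_{\mathcal F}f(x)|\le C_r\sum_{\alpha\in\mathcal B^-}\frac{M_\alpha}{\alpha!}|x^\alpha|. \tag{3.2}$$
*The least such constants satisfy $C_1=C_2=1$, $C_3\le25$ and $C_r\le2^{3r^3}$.*

The proof is given in the Appendix. It writes the remainder as a signed sum of products of one-variable Taylor remainders. Convexity forces each product that occurs to lie near the negative border, in a position where it can be bounded by interpolating between nearby border derivatives.

Let us discuss the consequences. Summing (3.2) over the transactions gives
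$$|\operatorname{supp}_D(f)-\operatorname{supp}_D(T_{\mathcal F}f)|\le C_r\sum_{\alpha\in\mathcal B^-}\frac{M_\alpha}{\alpha!}\operatorname{supp}_D(|I^\alpha|). \tag{3.3}$$
Only itemsets in $\mathcal F\cup\mathcal B^-$ appear, and these are the ones counted by Apriori with ordinary subset pruning. The order of attributes plays no role.

The sum in (3.2) is tight for every collection. For arbitrary numbers $\mu_\alpha$, put
$$f_\mu(x)=\sum_{\alpha\in\mathcal B^-}\frac{\mu_\alpha}{\alpha!}x^\alpha. \tag{3.4}$$
The elements of $\mathcal B^-$ are pairwise incomparable, so $M_\alpha(f_\mu)=|\mu_\alpha|$ on $\mathcal B^-$. All other derivatives indexed outside $\mathcal F$ vanish, and $T_{\mathcal F}f_\mu=0$. Choosing the signs of the $\mu_\alpha$ makes the remainder at $x$ equal to the sum in (3.2).

Thus any bound by derivatives indexed outside $\mathcal F$ must use all of $\mathcal B^-$. For two attributes, (3.2) is exactly the worst case remainder under given bounds on the border derivatives.

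The next two examples show that the gain over (2.1) is unbounded, and that the hypothesis on $\mathcal F$ is needed.

**Example 3.2.** Let $K\ge2$. Let $D$ consist of one copy of $(1,1)$ and $3^{K-1}$ copies each of $(\frac13,0)$ and $(0,\frac13)$. With $\varepsilon=2$,
$$\mathcal F=\{1,X,\dots,X^{K-1},Y,\dots,Y^{K-1}\},\qquad\mathcal B^-=\{XY,X^K,Y^K\}.$$
The extended border also contains every $X^jY$ with $2\le j<K$, each with absolute support $1$. Take
$$f=XY+a^{-2}\sin(aX)\sin(aY),\qquad a>0.$$
The true error is $1+a^{-2}\sin^2a$. As $K\to\infty$, the bound (3.3) tends to $2$. In (2.1) we have $M^{(1,1)}=2$, $M^{(j,1)}=a^{j-1}$ for odd $j\ge3$, and $M^{(j,1)}=0$ for even $j$. So the bound of [10] tends to $1+\sinh(a)/a$, which exceeds $1100$ for $a=10$. By symmetry, the other order of attributes gives the same value. ∎

**Example 3.3.** The collection $\mathcal F=\{1,X,Y,XY\}$ is downward closed, with $\mathcal B^-=\{X^2,Y^2\}$. We use a classical function of the type behind [4],
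$$f=XY\ln\rho,\qquad\rho=X^2+Y^2+h^2.$$
Since $\partial_X^2f=(2XY/\rho)(3-2X^2/\rho)$, both border derivatives are bounded by $3$ for all $h>0$. The remainder at $(1,1)$ equals $\ln(1+2/h^2)$, which is unbounded. No constant makes (3.2) true for this collection. ∎

## 4 Lower bounds for arbitrary estimators

In this section $\mathcal F$ is a frequent collection, without a cap. The proofs use the standard device of two inputs with matching moments, see for example [15].

**Definition 4.1.** An *estimator* for $(\mathcal F,f)$ is any function of $\varepsilon$ and of the supports and absolute supports of the itemsets in $\mathcal F$. Its *error* is the supremum of
$$|\text{estimate}-\operatorname{supp}_D(f)|/\varepsilon$$
over all pairs $(D,\varepsilon)$ with frequent collection $\mathcal F$. Let $E_T(\mathcal F,f)$ be the error of the Taylor sum, and $E(\mathcal F,f)$ the infimum of the errors of all estimators. □

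**Theorem 4.2.** *For every frequent collection $\mathcal F$ and every smooth $f$,*
$$2E(\mathcal F,f)\ \ge\ E_T(\mathcal F,f)\ \ge\ |f(\mathbf 1)-T_{\mathcal F}f(\mathbf 1)|.$$

*Proof.* Put $\rho=f-T_{\mathcal F}f$. By Theorem 3.1, $|\rho(x)|\le c\sum_{\alpha\in\mathcal B^-}|x^\alpha|$ for some $c$. Take $\nu$ from Lemma 2.2, and any $(D,\varepsilon)$ with frequent collection $\mathcal F$.

For a finitely supported positive measure $\pi$ on $[0,1]^r$, let $D*\pi$ consist of the points $t\circ s$, $t\in D$, with multiplicities $\pi(s)$. Passing from $D$ to $D*\pi$ multiplies both the support and the absolute support of $I^\alpha$ by $\int s^\alpha d\pi$. With $\delta_{\mathbf 1}$ the unit mass at $\mathbf 1$, define
$$D_1=D*(\delta_{\mathbf 1}+\nu^-),\qquad D_2=D*\nu^+.$$
On $\mathcal F$ the two multipliers are equal and at least $1$. On $\mathcal B^-$ they are at most $1+\theta$. For small $\theta$, both datasets therefore have frequent collection $\mathcal F$ at threshold $\varepsilon$, and every estimator gives them the same answer. However,
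$$\operatorname{supp}_{D_1}(f)-\operatorname{supp}_{D_2}(f)=\operatorname{supp}_{D_1}(\rho)-\operatorname{supp}_{D_2}(\rho)=\operatorname{supp}_D(\rho)+O(\theta).$$
Letting $\theta\to0$ gives $2E\ge|\operatorname{supp}_D(\rho)|/\varepsilon$, and the first inequality follows.

For the second, take the dataset $\delta_{\mathbf 1}+\nu^+$ with $\varepsilon=1+2\theta\le2$. Its frequent collection is $\mathcal F$, and the support of $\rho$ in it is $\rho(\mathbf 1)+O(\theta)$. ∎

**Corollary 4.3.** *Let $\mathcal F$ be a frequent collection and let $\mu_\alpha\ge0$ for $\alpha\in\mathcal B^-$. Let $\mathcal G$ be the class of smooth functions with $M_\alpha\le\mu_\alpha$ on $\mathcal B^-$, and put $S=\sum_{\alpha\in\mathcal B^-}\mu_\alpha/\alpha!$. Then*
$$\tfrac12S\le\sup_{f\in\mathcal G}E(\mathcal F,f)\le\sup_{f\in\mathcal G}E_T(\mathcal F,f)\le C_rS.$$
*If estimators are also given the absolute supports of all itemsets, the lower bound holds with $S$ replaced by $S'$, the sum over those $\alpha\in\mathcal B^-$ that have an odd exponent.*

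*Proof.* The upper bound is (3.3). The lower bound is Theorem 4.2 applied to the function $f_\mu$ of (3.4).

For the last statement, the mean of $f_\mu$ over $\{-1,1\}^r$ is $S-S'$. So some sign vector $\omega$ has $f_\mu(\mathbf 1)-f_\mu(\omega)\ge S'$. Let $D_1=\delta_{\mathbf 1}+\nu^-+\omega\circ\nu^+$ and $D_2=\omega\circ D_1$, with $\varepsilon=1+2\theta\le2$. These datasets agree on all absolute supports, and both have frequent collection $\mathcal F$. In both, the support of $\beta\in\mathcal F$ is $(1+\omega^\beta)\int s^\beta d\nu^+$. The supports of $f_\mu$ differ by at least $S'-O(\theta)$. ∎

The last statement covers the complete output of the algorithm of [10], including the extended border. The exception for even exponents is natural, since the support of such an itemset equals its absolute support.

We now show that an exponential factor is unavoidable.

**Theorem 4.4.** *For $r\ge4$ we have $C_r\ge2^r/(128r^4)$. Moreover, there are a frequent collection $\mathcal F\subset\mathbb N^r$ and a smooth $f$ with*
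$$E(\mathcal F,f)>\frac{2^r}{256\,r^4}\sum_{\alpha\in\mathcal B^-}\frac{M_\alpha}{\alpha!}.$$

*Proof.* Let $b=\lceil\log_2 2r\rceil<r$ and $m=\lfloor r/b\rfloor$. Split the first $bm$ attributes into $m$ blocks of size $b$. For $K>b$, let $\mathcal F_K$ consist of all $\beta$ with $|\beta|<K$ that have a zero exponent in every block.

Given $\beta\in\mathcal F_K$, let $J$ contain one such zero position from each block. The linear form $\sum_{i\in J}\alpha_i+|\alpha|/K$ is less than $1$ at $\beta$ and at least $1$ outside $\mathcal F_K$. So the complement is convex, and $\mathcal F_K$ is a frequent collection by Theorem 2.3. Its negative border consists of the $m$ block products and some itemsets of degree $K$.

Take $f=\prod_{i\le bm}g(X_i)$ with $g(t)=-\cos\pi t$. Then $M_\alpha\le\pi^{|\alpha|}$, so
$$\sum_{\alpha\in\mathcal B^-}\frac{M_\alpha}{\alpha!}\le m\pi^b+\frac{(\pi r)^K}{K!}.$$
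For a single block, all Taylor coefficients sum to $g(1)^b=1$, and those with no zero exponent sum to $(g(1)-g(0))^b=2^b$. Hence $T_{\mathcal F_K}f(\mathbf 1)\to(1-2^b)^m$ as $K\to\infty$, while $f(\mathbf 1)=1$.

Since $2r\le2^b<4r$ and $bm\ge r-b+1$,
$$(2^b-1)^m-1\ge2^{bm}(1-m2^{-b})-1\ge2^{r-b-1},\qquad m\pi^b<r4^b.$$
For large $K$, the remainder at $\mathbf 1$ therefore exceeds the border sum by a factor greater than $2^{r-1}/(r8^b)>2^r/(128r^4)$. Now apply Theorem 4.2. ∎

## 5 Discussion and Future Research

The worst case error of the Taylor sum over a frequent collection is governed by the negative border, up to a factor depending on the number of attributes. The constants are small for functions of up to three variables, the case examined in the accuracy experiments of [10]. For many variables (2.1) remains useful, since it has constant $1$ and maximizes derivatives over smaller sets.

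The true growth of $C_r$ between $2^r/(128r^4)$ and $2^{3r^3}$ is open. Our lower bounds for arbitrary estimators use tables that may be very large compared with $\varepsilon$. They do not exclude better estimators when $\varepsilon/|D|$ is prescribed, or when a degree cap removes frequent itemsets.

## A Proof of Theorem 3.1

Polynomials are dense among smooth functions, together with the derivatives involved, so we may assume that $f$ is a polynomial. Replace $f$ by $s\mapsto f(x\circ s)$, and write the result as $\sum_\eta c_\eta s^\eta$. Put
$$U=\mathbb N^r\setminus\mathcal F,\qquad Rf=\sum_{\eta\in U}c_\eta,\qquad m_\alpha=\max_{[0,1]^r}\frac{|\partial^\alpha f|}{\alpha!}.$$
It suffices to prove
$$|Rf|\le C_r\sum_{\alpha\in\mathcal B^-}m_\alpha. \tag{A.1}$$
By Theorem 2.3, $U=U_0\cup\{\alpha:|\alpha|>k\}$, where $U_0$ is convex.

Say that a linear functional $\ell$ on one-variable polynomials has *cost $c$ at order $j$* if $\ell g=\int g^{(j)}/j!\,d\pi$ for a signed measure $\pi$ on $[0,1]$ of total variation at most $c$. If each $\ell_i$ has cost $c_i$ at order $\alpha_i$, then
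$$|(\ell_1\otimes\dots\otimes\ell_r)f|\le c_1\cdots c_r\,m_\alpha.$$

Let $P_ag$ be the coefficient of $t^a$ in $g$, and let $R_a=\sum_{j\ge a}P_j$. Both have cost $1$ at order $a$, because $P_ag=g^{(a)}(0)/a!$, $R_0g=g(1)$, and for $a\ge1$
$$R_ag=\int_0^1w(t)\frac{g^{(a)}(t)}{a!}\,dt,\qquad w(t)=a(1-t)^{a-1}.$$
For $a\ge1$, the functional $R_a=R_{a-1}-P_{a-1}$ also has cost $2$ at order $a-1$.

We need three lemmas. The first splits $R_a$ into pieces which can be moved to lower orders, at a cost independent of $a$. Its cutoff function is standard, see [7, Section 1.3].

**Lemma A.1.** *For integers $a\ge0$ and $L\ge2$ there is a decomposition $R_a=\sum_{u\ge0}R_{a,u}$, absolutely convergent on each polynomial, such that $R_{a,u}$ has cost $2(25L)^j2^{u(j-1)}$ at order $a-j$ whenever $0\le j\le\min(a,L-1)$.*

*Proof.* For $a=0$ take $R_{0,0}=R_0$ and all other pieces zero.

For $a\ge1$, let $\phi$ be the distribution function of $\frac14+V_1+\dots+V_L$, where the $V_i$ are independent and uniform on $[0,\frac1{4L}]$. It is $0$ below $\frac14$ and $1$ above $\frac12$. For $j<L$, the derivative $\phi^{(j)}$ is continuous and bounded by $(8L)^j$, since each differentiation can be placed on a different uniform density. The functions
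$$\psi_0(t)=\phi(at),\qquad\psi_u(t)=\phi(2^uat)-\phi(2^{u-1}at)\quad(u\ge1)$$
are nonnegative and sum to $1$ for $t>0$. Define $R_{a,u}g=\int_0^1w\psi_u\,g^{(a)}/a!\,dt$.

Integrate by parts $j$ times. A boundary term occurs only when $u=0$ and $j=a$, and it equals $\pm g(1)$. Apart from this term, the cost at order $a-j$ is at most
$$\frac{(a-j)!}{a!}\int_0^1|(w\psi_u)^{(j)}|\,dt\le\Big(\frac ea\Big)^j\int_0^1|(w\psi_u)^{(j)}|\,dt.$$

For $u=0$, use $\int_0^1|w^{(l)}|\le a^l$ and $|\psi_0^{(l)}|\le(8La)^l$. By the Leibniz rule the total cost is at most $e^j(1+8L)^j+1\le2(25L)^j$.

For $u\ge1$, the function $\psi_u$ is supported in $[0,2^{-u}/a]$. Use $|w^{(l)}|\le a^{l+1}$ and $|\psi_u^{(l)}|\le2(8L2^ua)^l$. The cost is at most $2\cdot2^{-u}e^j(1+8L2^u)^j\le2(25L)^j2^{u(j-1)}$. ∎

Let $\Pi\subset\mathbb N^r$ be finite and downward closed. Its *faces* are its 0/1 elements, and its *facets* are the maximal faces. Put
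$$\chi(\Pi)=\sum_{\sigma\text{ a face}}(-1)^{|\sigma|}.$$
Call $\Pi$ *full* if it contains every $z\in\mathbb N^r$ lying below a convex combination of its elements.

The next lemma is the core of the proof. Its third step is related to Hoa's bound on the regularity of integrally closed monomial ideals [6].

**Lemma A.2.** *Let $\Pi$ be full with $\chi(\Pi)\ne0$, and let $\delta=2^{-2r^2}$. There are a partition $\{1,\dots,r\}=A\cup B$ and a random maximal element $y$ of $\Pi$, always lying above a facet, such that*

1. *$y_i\le1$ for $i\in A$;*
2. *$y_i<2^r$ and $\mathbb E\,y_i\le1-\delta$ for $i\in B$.*

*If $r\le3$, then some facet is a maximal element of $\Pi$.*

*Proof.* **Step 1: choice of the partition.** Let $\tau$ be a 0/1 vector vanishing outside $A$, and let $B$ be the complement of $A$. Call $(A,\tau)$ *blocked* if $\tau+e_i\notin\Pi$ for all $i\in A$. Its *fibre* is the full set
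$$\Pi'=\{z\in\mathbb N^B:\tau+z\in\Pi\}.$$
The pair $(\emptyset,0)$ is blocked and has fibre $\Pi$. Among blocked pairs with $\chi(\Pi')\ne0$, choose one with $|A|$ largest.

Since $\Pi$ is downward closed, $\tau+z+e_i\notin\Pi$ for all $z\in\mathbb N^B$ and $i\in A$. So adding $\tau$ takes maximal elements and facets of $\Pi'$ to maximal elements and facets of $\Pi$. Likewise, a blocked pair $(A',\tau')$ of $\Pi'$ gives a blocked pair $(A\cup A',\tau+\tau')$ of $\Pi$ with the same fibre. By the choice of $A$, this fibre has $\chi=0$ whenever $A'\ne\emptyset$.

If $B=\emptyset$, take $y=\tau$. Otherwise put $b=|B|$.

**Step 2: the fibre is small.** We claim that $2^{b-1}e_j\notin\Pi'$ for all $j\in B$. Suppose this fails for some $j$. Call a face $\sigma$ of $\Pi'$ *stuck* if $(A',\sigma|_{A'})$ is blocked in $\Pi'$ for some nonempty $A'\subseteq B\setminus\{j\}$.

The stuck faces are the union, over these blocked pairs $(A',\tau')$, of the sets of faces with $\sigma|_{A'}=\tau'$. By Step 1, the sum of $(-1)^{|\sigma|}$ over each such set is zero. A nonempty intersection of such sets is again such a set, because $\Pi'$ is downward closed. By inclusion-exclusion, the stuck faces contribute zero to $\chi(\Pi')$.

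Now let $\sigma$ be a face that is not stuck, with $\sigma_j=0$. Start from $A_1=B\setminus\{j\}$. For $l=1,\dots,b-1$ choose $i_l\in A_l$ with
$$p_l=\sigma|_{A_l}+e_{i_l}\in\Pi',$$
and set $A_{l+1}=A_l\setminus\{i_l\}$. Consider the convex combination
$$\sum_{l=1}^{b-1}2^{-l}p_l+2^{-(b-1)}\big(2^{b-1}e_j\big).$$
Its coordinate $i_l$ equals $\sigma_{i_l}(1-2^{-l})+2^{-l}\ge\sigma_{i_l}$, and its coordinate $j$ equals $1$. By fullness, $\sigma+e_j$ is a face.

Being stuck does not depend on $\sigma_j$. So the faces that are not stuck cancel in pairs $\sigma,\sigma+e_j$. This gives $\chi(\Pi')=0$, a contradiction. Hence all coordinates of elements of $\Pi'$ are less than $2^{b-1}$.

**Step 3: a point below $\mathbf 1$.** Above each facet of $\Pi'$ choose a maximal element of $\Pi'$, and let $Q$ be the convex hull of the chosen points. For $\sigma\in\{0,1\}^B$, the polytope $Q_\sigma=\{q\in Q:q\ge\sigma\}$ is nonempty exactly when $\sigma$ is a face. Indicator functions satisfy
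$$\sum_\sigma(-1)^{|\sigma|}1_{Q_\sigma}(q)=1_Q(q)\prod_{i\in B}1_{\{q_i<1\}}.$$
The Euler characteristic is a linear functional on the span of indicator functions of polytopes, equal to $1$ on each nonempty polytope [2, Section I.7]. On the left side it gives $\chi(\Pi')\ne0$, so the right side is not identically zero. Thus some $q\in Q$ has $q_i<1$ for all $i\in B$.

**Step 4: the margin.** Let $z$ range over the chosen points. Maximize $d$ subject to
$$\sum_z\lambda_zz+d\mathbf 1+s=\mathbf 1,\qquad\sum_z\lambda_z=1,\qquad\lambda,s,d\ge0.$$
By Step 3 the optimum is positive, and it is attained at a basic solution. The system has rank $b+1$ and integer entries in $[0,2^{b-1}]$. Cramer's rule gives
$$d\ge\frac1{(b+1)!\,2^{b^2-1}}\ge2^{-2b^2}\ge\delta.$$
Take $y=\tau+z$ with probability $\lambda_z$.

**Step 5: the case $r\le3$.** Suppose no facet is a maximal element. Then each facet $\sigma$ has an index $i$ with $\sigma_i=1$ and $\sigma+e_i\in\Pi$. In particular, $0$ is not a facet. Since $\chi\ne0$, the faces then form either a disconnected complex or the boundary of a triangle.

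In the first case, $2e_i,2e_j\in\Pi$ for some $i,j$ in different components. Their midpoint $e_i+e_j$ is a face, which is impossible.

In the second case, $\mathbf 1-e_l+e_{i(l)}\in\Pi$ for each $l$ and a suitable $i(l)$. Averaging over a cycle of the map $l\mapsto i(l)$ gives $\mathbf 1\in\Pi$, which is again impossible. ∎

*Remark.* The last statement fails for $r=5$, so Steps 1 to 4 are needed. Let $\Pi$ consist of the lattice points below one of the vectors $e_{i-1}+2e_i+e_{i+1}$, with indices modulo $5$. The form $2y_1+2y_2+3y_4$ is at most $6$ on these vectors and equals $7$ at $e_1+e_2+e_4$. By rotation, no nonconsecutive triple lies below their convex hull. Also, a coordinate equal to $2$ occurs only at a vertex of the hull. So $\Pi$ is full. Its faces form a Möbius band with $\chi=1-5+10-5=1$, and no facet is a maximal element.

For $\gamma\in\mathbb N^r$ define
$$\Pi_\gamma=\{y\in\mathbb N^r:\gamma-y\in U\}.$$
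Its maximal elements are the vectors $\gamma-\alpha$ with $\alpha\in\mathcal B^-$ and $\alpha\le\gamma$. Its faces form the upper Koszul complex of [13]. Because of the cap it need not be full, and the next lemma deals with this.

**Lemma A.3.** *If $\chi(\Pi_\gamma)\ne0$, then the conclusions of Lemma A.2 hold for $\Pi_\gamma$.*

*Proof.* If some facet is a maximal element, take it as $y$, with $B=\emptyset$. Suppose there is none. Define $\Pi^0$ like $\Pi_\gamma$, with $U_0$ in place of $U$. Then $\Pi^0$ is full, and
$$\Pi_\gamma=\Pi^0\cup\{y\le\gamma:|y|\le d\},\qquad d=|\gamma|-k-1.$$

Let $\sigma$ be a facet of $\Pi_\gamma$. We have $\gamma\ne0$, because $0\notin U$. If $\sigma$ were the largest 0/1 vector below $\gamma$, then $\chi(\Pi_\gamma)$ would be zero. So some 0/1 vector $\sigma+e_i\le\gamma$ lies outside $\Pi_\gamma$, which gives $|\sigma|\ge d$.

Every element of $\Pi_\gamma$ strictly above $\sigma$ therefore belongs to $\Pi^0$. By assumption there is such an element, so $\sigma\in\Pi^0$ as well. Hence $\Pi^0$ and $\Pi_\gamma$ have the same faces, and the same elements above each facet. Apply Lemma A.2 to $\Pi^0$. ∎

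*Proof (of Theorem 3.1).* The lower bound $C_r\ge1$ follows from (3.4), and $r=1$ is Taylor's theorem.

**Two attributes.** Let $(a_*,b_*)$ be an element of $U$ of least degree. For $a<a_*$, let $b$ be least with $(a,b)\in U$. We claim that $(a,b)\in\mathcal B^-$.

Otherwise $(a-1,b)\in U$, and so $b-b_*\ge a_*-a+1$. The point $(a,b-1)$ is not in $U$, so its degree is at most $k$. Hence $(a-1,b)$ and $(a_*,b_*)$ both belong to $U_0$. The segment joining them has slope at most $-1$, so convexity gives $(a,b-1)\in U_0$, a contradiction.

The same argument applies to the rows $b<b_*$. Thus $U$ is the disjoint union of the quadrant at $(a_*,b_*)$, vertical rays in the columns $a<a_*$, and horizontal rays in the rows $b<b_*$. These pieces start at distinct elements $\alpha$ of $\mathcal B^-$. Each contributes to $Rf$ a tensor product of functionals $P_a$ and $R_a$, which is bounded by $m_\alpha$. This proves (A.1) with constant $1$.

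**Three attributes.** Put $R^\gamma=R_{\gamma_1}\otimes\dots\otimes R_{\gamma_r}$, so that $R^\gamma f=\sum_{\eta\ge\gamma}c_\eta$. For any $r$, Möbius inversion on $\mathbb N^r$ gives $1_U(\eta)=\sum_{\gamma\le\eta}\chi(\Pi_\gamma)$. Therefore
$$Rf=\sum_\gamma\chi(\Pi_\gamma)\,R^\gamma f. \tag{A.2}$$

For $r=3$, Lemma A.3 writes each $\gamma$ with a nonzero coefficient as $\alpha+\sigma$, where $\alpha\in\mathcal B^-$ and $\sigma$ is a facet of $\Pi_\gamma$. Then $|R^\gamma f|\le2^{|\sigma|}m_\alpha$. A complex on at most three vertices with a facet of size $0,1,2,3$ has $|\chi|\le1,2,1,0$ respectively. So each $m_\alpha$ receives total weight at most $1+3\cdot2\cdot2+3\cdot4\cdot1=25$.

**Four or more attributes.** Fix $\gamma$ with $\chi(\Pi_\gamma)\ne0$, and take $A$, $B$ and $y$ from Lemma A.3. Apply Lemma A.1 with $L=2^r$ in the coordinates of $B$:
$$R^\gamma=\sum_{u\in\mathbb N^B}R^\gamma_u,\qquad R^\gamma_u=\bigotimes_{i\in A}R_{\gamma_i}\otimes\bigotimes_{i\in B}R_{\gamma_i,u_i}.$$
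For each possible value of $y$ we have $y\le\gamma$. We use order $\gamma_i-y_i$ in coordinate $i$, which costs at most $2$ for $i\in A$. This gives
$$|R^\gamma_uf|\le2^r\,m_{\gamma-y}\prod_{i\in B}(25L)^{y_i}2^{u_i(y_i-1)}.$$
Take the geometric mean of these bounds, weighted by the distribution of $y$. Since $\mathbb E\,y_i\le1-\delta$ on $B$,
$$|R^\gamma_uf|\le(50L)^r\,2^{-\delta|u|}\max_ym_{\gamma-y}.$$
Summing over $u$, with $1-2^{-\delta}\ge\delta/2$, we obtain
$$|R^\gamma f|\le(100L/\delta)^r\,m_\alpha$$
for some $\alpha\in\mathcal B^-$ with $\gamma-\alpha\in\{0,\dots,L-1\}^r$.

Each $\alpha$ is used by at most $L^r$ vectors $\gamma$, and $|\chi(\Pi_\gamma)|\le2^r$. Substituting into (A.2) proves (A.1) with the constant
$$(200L^2/\delta)^r\le2^{r(8+2r+2r^2)}\le2^{3r^3},$$
where the last inequality uses $r\ge4$. ∎
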